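# Will You Ever Know Whether Your Machine Is Better? A Short Proof by Counting Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert who learns about a machine only from the cases in which she acts may never find out whether it outperforms her. De Véricourt and Gurkan (2022) show this for a myopic decision maker with binary signals and two possible machine types. Depending on how often action is needed, her belief converges to the truth, oscillates forever, or settles on a random verdict. This paper gives a short, self-contained proof of their classification, including the critical priors. The proof applies one counting inequality twice, and its only outside tools are the strong law of large numbers and Fatou's lemma. Like the original proof, it takes all accuracies strictly between zero and one and requires that two exact ties in the decision rule do not occur. We show that the original classification can fail under either tie, and we give the one that replaces it.

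*Key words:* verification bias, dynamic learning, oscillating random walk, last-exit decomposition

## 1. Introduction

A physician who works with a diagnostic algorithm usually discovers whether it was right only if she orders a biopsy. Whether she orders one depends in turn on how much she trusts the algorithm. Her opinion of the machine therefore selects the evidence from which that opinion is revised.

De Véricourt and Gurkan (2022), henceforth dVG, determine where this feedback leads. Their main result comes in two parts, Theorems 3 and 4 of their paper. If the machine is better than the decision maker (DM), she learns this when action is needed often enough, and otherwise hesitates forever. If the machine is worse, she learns this when action is needed rarely enough, and otherwise reaches a random verdict.

The difficulty is that the log-odds of her belief do not form an ordinary random walk. They follow one law when trust is high, another when it is low, and a third in between. The original proof tracks the successive passages between these regions.

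In this paper, we count visits instead. If each visit to a set has a fixed chance of being among the last few, then the expected number of visits is finite. Two applications of this remark give a dichotomy:

- If the drift at high beliefs is positive, the belief converges to zero or one, and the limit one has positive probability.
- If that drift is zero or negative, the belief keeps coming arbitrarily close to zero.

This dichotomy and its mirror image give both theorems at once. We never compute the overriding thresholds or examine the drift between them, and zero drift needs no separate argument.

We work under the assumptions of dVG and make explicit two conditions that their proof uses. First, the accuracies and the initial belief lie in $(0,1)$. Second, a DM who knew the machine's type would not be exactly indifferent after conflicting signals.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 computes the two drifts that matter, and Section 5 presents the dichotomy and the theorems. Appendices A and B contain the entire proof. Sections 6 and 7 are supplements on recurrent intervals and on ties, and the main proof does not use them.

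## 2. Literature Review

The model and the classification are due to dVG, as are the passage to log-odds and the two benchmark drifts. Theirs is the only earlier proof of these theorems that we know. It distinguishes two orderings of the overriding thresholds, each with three regions. Convergence to the truth rests on their Lemma 4, which uses two nested sequences of stopping times. Oscillation and the random verdict each take a further stopping-time argument, and all three arguments draw on the fluctuation theory of random walks (Gut 2009). As dVG note, the process resembles the oscillating random walk of Kemperman (1974). Our Proposition 1 replaces these three arguments and needs no fluctuation theory.

The problem also belongs to the literature on misspecified learning. Bohren (2016) obtains both entrenched and unsettled beliefs in a herding model. Bohren and Hauser (2021) characterize long-run outcomes by the drift of the log-likelihood ratio at extreme beliefs, proceeding from local to global stability. Frick et al. (2023) establish stability through supermartingales built from powers of likelihood ratios. Dai et al. (2026) find the same three regimes as dVG in a two-armed bandit under Thompson sampling with nonzero drifts. Thus the principle that the drifts at the extremes decide the outcome is not ours. Neither is the device of reaching an extreme through a finite run of favorable observations. These papers treat other, often broader, environments. In the present one, we can dispense with local stability analysis and martingale convergence.

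Finally, both of our probabilistic ideas are classical. The counting inequality is a form of the last-exit decomposition (see Lawler and Limic 2010, Chapter 4). Bounding the mean of a stopped process by its drift goes back to Foster (1953) and Lamperti (1960). Our contribution is to combine them so that the count of visits also pays for the unknown drift in the middle region.

## 3. Model Description

We recall the model of dVG, writing $\bar x=1-x$.

### 3.1. Single Decision Task

A task requires action ($\Theta=\mathsf A$) with probability $p\in(0,1)$, and otherwise does not ($\Theta=\mathsf{NA}$). The DM sees her own signal $S^{\mathsf H}$ and the machine's signal $S^{\mathsf M}$. Both take values in $\{+,-\}$, and they are independent given $\Theta$.

Her signal has sensitivity $\alpha^{\mathsf H}=\mathbb P(S^{\mathsf H}=+\mid\mathsf A)$ and specificity $\beta^{\mathsf H}=\mathbb P(S^{\mathsf H}=-\mid\mathsf{NA})$. The machine is either better ($\Gamma=\mathsf B$) or worse ($\Gamma=\mathsf W$), with sensitivity $\alpha^\Gamma$ and specificity $\beta^\Gamma$. All six accuracies lie in $(0,1)$, with $\alpha^{\mathsf B}>\alpha^{\mathsf W}$ and $\beta^{\mathsf B}>\beta^{\mathsf W}$. We write $\mathbb P^\Gamma$ for the law under type $\Gamma$.

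For a signal pair $s=(s^{\mathsf H},s^{\mathsf M})$, let $\pi^\Gamma(s)=\mathbb P^\Gamma(\mathsf A\mid s)$. A DM who assigns probability $b$ to type $\mathsf B$ has posterior

$$\pi_b(s)=\frac{b\,\mathbb P^{\mathsf B}(s)\,\pi^{\mathsf B}(s)+\bar b\,\mathbb P^{\mathsf W}(s)\,\pi^{\mathsf W}(s)}{b\,\mathbb P^{\mathsf B}(s)+\bar b\,\mathbb P^{\mathsf W}(s)}.\tag{1}$$

She acts exactly when $\pi_b(s)\ge r$, for a fixed $r\in(0,1)$. Three conditions apply.

**Informativeness:** For both types $\Gamma$,

$$\begin{aligned}\mathbb P(\mathsf A\mid S^{\mathsf H}=-)&<r\le\mathbb P(\mathsf A\mid S^{\mathsf H}=+),\\ \mathbb P^\Gamma(\mathsf A\mid S^{\mathsf M}=-)&<r\le\mathbb P^\Gamma(\mathsf A\mid S^{\mathsf M}=+).\end{aligned}\tag{2}$$

**Substitution:** A machine known to be better wins every disagreement, and one known to be worse loses it:

$$\pi^{\mathsf B}(+,-)<r\le\pi^{\mathsf B}(-,+),\qquad \pi^{\mathsf W}(-,+)<r\le\pi^{\mathsf W}(+,-).\tag{3}$$

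**No Ties:** The two weak inequalities in (3) are strict.

The last condition is not listed in dVG. By (1), however, it is equivalent to the assertion of their Lemma 1 that both overriding thresholds lie in $(0,1)$, on which their proof rests. We assume it everywhere except in Section 7.

### 3.2. Repeated Tasks and Learning

The type $\Gamma$ is fixed, and the outcomes $\omega_t=(\Theta_t,S^{\mathsf H}_t,S^{\mathsf M}_t)$, $t\ge1$, are i.i.d. under $\mathbb P^\Gamma$. The DM starts from a belief $b_0\in(0,1)$ and decides task $t$ using $b_{t-1}$. If she acts, she observes $\Theta_t$ and applies Bayes' rule. If she does not, her belief stays where it is. The log-odds $L_t=\log(b_t/\bar b_t)$ therefore satisfy

$$L_t=L_{t-1}+\xi_t\,1_{\{\text{the DM acts on task }t\}},\qquad \xi_t=\log\frac{\mathbb P^{\mathsf B}(S^{\mathsf M}_t\mid\Theta_t)}{\mathbb P^{\mathsf W}(S^{\mathsf M}_t\mid\Theta_t)}.\tag{4}$$

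The variable $\xi_t$ takes at most four values, none of them zero. Let $J$ be the largest of their absolute values. A true positive of the machine gives $\xi_t=u$ and a false positive gives $\xi_t=-d$, where

$$u=\log(\alpha^{\mathsf B}/\alpha^{\mathsf W})>0,\qquad d=\log(\bar\beta^{\mathsf W}/\bar\beta^{\mathsf B})>0.$$

## 4. Benchmarks

In the no-interaction benchmark of dVG, the DM always follows her own signal. In their no-overriding benchmark, she always follows the machine. The mean steps of $L_t$ under these two rules are, respectively,

$$h=\mathbb E^\Gamma\big[\xi_1 1_{\{S^{\mathsf H}_1=+\}}\big],\qquad m=\mathbb E^\Gamma\big[\xi_1 1_{\{S^{\mathsf M}_1=+\}}\big].$$

**LEMMA 1.** *We have $h>0$ if $\Gamma=\mathsf B$, and $h<0$ if $\Gamma=\mathsf W$. The drift $m$ has the sign of $p-p^\Gamma$, where*

$$p^\Gamma=\frac{\bar\beta^\Gamma d}{\bar\beta^\Gamma d+\alpha^\Gamma u}.$$

These are the thresholds $p^{\mathsf B}$ and $p^{\mathsf W}$ of dVG.

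## 5. Main Set-up: A Dichotomy and Its Mirror Image

We need to know the DM's choice only when the signals agree or her belief is extreme.

**LEMMA 2.** *At every belief, the DM acts after $(+,+)$ and does not act after $(-,-)$. Moreover, there is $c\ge0$ such that she follows the machine when $L_{t-1}>c$ and follows her own signal when $L_{t-1}<-c$.*

In particular, the outcome $\uparrow\,=(\mathsf A,+,+)$ always raises $L_t$ by $u$, and $\downarrow\,=(\mathsf{NA},+,+)$ always lowers it by $d$. The process is thus of the following kind.

**PROPOSITION 1 (Dichotomy).** *Let $\omega_1,\omega_2,\dots$ be i.i.d. on a finite set. Let $L_0$ be a constant and $L_t=L_{t-1}+f(L_{t-1},\omega_t)$, where $|f|\le J$. Suppose that*

- *two outcomes $\uparrow$ and $\downarrow$ of positive probability satisfy $f(x,\uparrow)=u>0$ and $f(x,\downarrow)=-d<0$ for all $x$;*
- *for some $c\ge0$ and some function $g$, we have $f(x,\cdot)=g(\cdot)$ whenever $x>c$.*

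*Put $m=\mathbb E[g(\omega_1)]$.*

*(a) If $m>0$, then almost surely $L_t\to+\infty$ or $L_t\to-\infty$, and the first limit has positive probability.*

*(b) If $m\le0$, then $\liminf L_t=-\infty$ almost surely.*

By Lemma 2, the proposition applies both to $L_t$, with drift $m$, and to $-L_t$, with drift $-h$. Intersecting the two conclusions gives Table 1.

**Table 1. Almost sure behavior of the log-odds**

| | $m>0$ | $m\le0$ |
|---|---|---|
| $h\ge0$ | $L_t\to+\infty$ | $\liminf L_t=-\infty$ and $\limsup L_t=+\infty$ |
| $h<0$ | $L_t\to+\infty$ or $L_t\to-\infty$, each with positive probability | $L_t\to-\infty$ |

### 5.1. Learning with a Better Machine

The first row gives Theorem 3 of dVG.

**THEOREM 1.** *Under the assumptions of Section 3, let $\Gamma=\mathsf B$. If $p>p^{\mathsf B}$, then $b_t\to1$ almost surely. If $p\le p^{\mathsf B}$, then $b_t$ oscillates and is recurrent: almost surely, $\liminf b_t=0$, $\limsup b_t=1$, and $L_t$ visits every closed interval of length $J$ infinitely often.*

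By oscillation and recurrence, dVG mean that some level is crossed infinitely often and that some interval is revisited with probability one. Theorem 1 gives both, and shows that every level in $(0,1)$ is crossed infinitely often.

### 5.2. Learning with a Worse Machine

The second row gives Theorem 4 of dVG.

**THEOREM 2.** *Under the assumptions of Section 3, let $\Gamma=\mathsf W$. If $p\le p^{\mathsf W}$, then $b_t\to0$ almost surely. If $p>p^{\mathsf W}$, then $b_t$ converges almost surely to a Bernoulli random variable that takes each of the values $0$ and $1$ with positive probability.*

## 6. Implications

Corollary 1 of dVG adds that a hesitating DM keeps returning to each of three modes: overruling the machine, deferring to it, and sharing decisions with it. The first two follow directly from Theorem 1. The third corresponds to an open interval of beliefs, which may be narrow enough to jump over. Another count of visits shows that it is recurrent whenever it can be reached at all.

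**COROLLARY 1.** *Under the assumptions of Section 3, let $\Gamma=\mathsf B$ and $p\le p^{\mathsf B}$. An open interval that $b_t$ visits with positive probability is almost surely visited infinitely often.*

## 7. Ties in the Decision Rule

Under a tie, the DM requires two positive signals before acting at one extreme of her belief. The mean step at that extreme is then

$$a=p\,\alpha^{\mathsf H}\alpha^\Gamma u-\bar p\,\bar\beta^{\mathsf H}\bar\beta^\Gamma d.$$

**PROPOSITION 2.** *Keep the assumptions of Section 3 except No Ties. Table 1 remains valid once $m$ is replaced by $a$ if $\pi^{\mathsf B}(-,+)=r$, and $h$ is replaced by $a$ if $\pi^{\mathsf W}(+,-)=r$.*

Either tie can overturn Theorem 1. Take $\Gamma=\mathsf B$, $p=r=0.1$ and $\alpha^{\mathsf H}=\beta^{\mathsf H}=0.75$. Since $p=r$, comparing a posterior with $r$ amounts to comparing the product of the signals' likelihood ratios with one. The DM's positive and negative signals have ratios $(3,1/3)$. Conditions (2) and (3) hold in both examples below.

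- Let $(\alpha^{\mathsf B},\beta^{\mathsf B})=(0.9,0.9)$ and $(\alpha^{\mathsf W},\beta^{\mathsf W})=(0.8,0.6)$. The machines' ratios are $(9,1/9)$ and $(2,1/3)$, so the only tie is $\pi^{\mathsf W}(+,-)=r$. Here $u=\log(9/8)$ and $d=\log4$, which give $m=0.09(u-d)<0$ and $a=0.0225(3u-d)<0$. Hence $b_t\to0$ almost surely, although the machine is better.

- Let $(\alpha^{\mathsf B},\beta^{\mathsf B})=(0.9,0.7)$ and $(\alpha^{\mathsf W},\beta^{\mathsf W})=(0.6,0.6)$. The ratios are $(3,1/7)$ and $(3/2,2/3)$, so the only tie is $\pi^{\mathsf B}(-,+)=r$. Here $u=\log(3/2)$ and $d=\log(4/3)$, which give $m=0.09(u-3d)<0$ and $a=0.0675(u-d)>0$. Hence $b_t\to1$ almost surely, although $p<p^{\mathsf B}$.

## 8. Conclusion

Correct learning, lasting hesitation and a random verdict all follow from one dichotomy, read once in each direction. At intermediate beliefs, the proof of the two theorems uses only that the DM acts when both signals are positive. Their conclusions therefore hold for any belief-dependent way of resolving disagreements in that range.

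## Appendix A: Benchmarks

*Proof of Lemma 1.* By definition,

$$m=p\alpha^\Gamma u-\bar p\bar\beta^\Gamma d=(\alpha^\Gamma u+\bar\beta^\Gamma d)(p-p^\Gamma).$$

By conditional independence,

$$h=p\alpha^{\mathsf H}\,\mathbb E^\Gamma[\xi_1\mid\mathsf A]+\bar p\bar\beta^{\mathsf H}\,\mathbb E^\Gamma[\xi_1\mid\mathsf{NA}].$$

Equation (4) gives $\mathbb E^{\mathsf B}[e^{-\xi_1}\mid\Theta_1]=\mathbb E^{\mathsf W}[e^{\xi_1}\mid\Theta_1]=1$. Since $1-e^{-x}<x<e^x-1$ for $x\ne0$, both conditional means of $\xi_1$ are positive under $\mathsf B$ and negative under $\mathsf W$. Q.E.D.

## Appendix B: Main Set-up

*Proof of Lemma 2.* The first line of (2) implies $\alpha^{\mathsf H}>\bar\beta^{\mathsf H}$. A positive human signal thus multiplies the odds of $\mathsf A$ by $\alpha^{\mathsf H}/\bar\beta^{\mathsf H}>1$, and a negative one multiplies them by $\bar\alpha^{\mathsf H}/\beta^{\mathsf H}<1$. With the second line of (2), this gives $\pi^\Gamma(-,-)<r<\pi^\Gamma(+,+)$ for both types. The weighted average (1) inherits these inequalities.

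For conflicting signals, note that $\pi_b\to\pi^{\mathsf B}$ as $b\to1$ and $\pi_b\to\pi^{\mathsf W}$ as $b\to0$. The inequalities in (3) are strict, so they persist for $b$ near the corresponding endpoint. Q.E.D.

The next lemma is the counting inequality. Think of $A_t$ as a visit at date $t$, and of $E_t$ as an exit that ends all visits within $n$ periods.

**LEMMA 3.** *Let $A_t$ and $E_t$, $t\ge0$, be events, and let $n\ge1$ and $\delta>0$. Suppose that for every $t$ we have $\mathbb P(A_t\cap E_t)\ge\delta\,\mathbb P(A_t)$, and that on $A_t\cap E_t$ no $A_s$ with $s\ge t+n$ occurs. Then $\sum_t\mathbb P(A_t)\le n/\delta$. In particular, almost surely only finitely many $A_t$ occur.*

*Proof of Lemma 3.* At most $n$ of the events $A_t\cap E_t$ occur, because their indices lie within $n-1$ of the smallest one. Taking expectations gives $\delta\sum_t\mathbb P(A_t)\le\sum_t\mathbb P(A_t\cap E_t)\le n$. Q.E.D.

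*Proof of Proposition 1.* Let $q>0$ be the smaller of the probabilities of $\uparrow$ and $\downarrow$. Let $k$ range over the integers with $k\ge\max(c,|L_0|)$. In both parts, $A_t$ depends only on the outcomes up to date $t$ and $E_t$ only on later ones, so the two events are independent.

**Part (a).** Put $M_t=g(\omega_1)+\dots+g(\omega_t)$. By the strong law, $M_t\to+\infty$ almost surely, so there is $K\ge0$ with $\mathbb P(\inf_t M_t\ge-K)\ge1/2$. Choose $n$ with $nu>2k+K$, and set

$$A_t=\{|L_t|\le k\},$$

$$E_t=\{\omega_{t+1}=\dots=\omega_{t+n}=\,\uparrow\}\cap\{M_s-M_{t+n}\ge-K\text{ for all }s\ge t+n\}.$$

Then $\mathbb P(E_t)\ge q^n/2$. On $A_t\cap E_t$ we have $L_{t+n}>k+K$. Since $L$ and $M$ take the same steps while $L>c$, induction on $s$ gives

$$L_s=L_{t+n}+M_s-M_{t+n}>k\qquad\text{for all }s\ge t+n.\tag{5}$$

By Lemma 3, almost surely each interval $[-k,k]$ is visited finitely often, that is, $|L_t|\to\infty$. The steps are bounded, so the sign of $L_t$ is eventually constant. Finally, $A_0$ is the sure event, so (5) gives $L_s\to+\infty$ almost surely on $E_0$, which has positive probability.

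**Part (b).** Choose $n$ with $nd>2k$, and set

$$B_t=\{L_0,\dots,L_t\ge-k\},\qquad A_t=B_t\cap\{L_t\le k\},\qquad E_t=\{\omega_{t+1}=\dots=\omega_{t+n}=\,\downarrow\}.$$

On $A_t\cap E_t$ we have $L_{t+n}<-k$, which rules out $A_s$ for all $s\ge t+n$. Lemma 3 gives $\sum_t\mathbb P(A_t)\le n/q^n$. Thus, almost surely, a path that never falls below $-k$ eventually stays above $k$. As this holds for every $k$,

$$L_t\to+\infty\quad\text{almost surely on }\{\inf_t L_t>-\infty\}.\tag{6}$$

Now fix $k$ and freeze the process when it first falls below $-k$:

$$Z_t=L_0+\sum_{s=0}^{t-1}(L_{s+1}-L_s)1_{B_s}\ \ge\ -k-J.$$

On $A_s$, the next step is at most $J$. On $B_s\setminus A_s$, it equals $g(\omega_{s+1})$, which is independent of that event and has mean $m\le0$. Therefore

$$\mathbb E[Z_t]\le L_0+J\sum_s\mathbb P(A_s)\le L_0+Jn/q^n\qquad\text{for all }t.$$

By Fatou's lemma, $\liminf Z_t<\infty$ almost surely. But on $\{\inf_tL_t\ge-k\}$ we have $Z_t=L_t$, which tends to $+\infty$ almost surely by (6). This event is therefore null for every $k$, and so $\liminf L_t=-\infty$ almost surely. Q.E.D.

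*Proof of Theorems 1 and 2.* By Lemma 2, Proposition 1 applies to $L_t$ with $g(\omega_t)=\xi_t1_{\{S_t^{\mathsf M}=+\}}$. It also applies to $-L_t$, with $\uparrow$ and $\downarrow$ exchanged and $g(\omega_t)=-\xi_t1_{\{S_t^{\mathsf H}=+\}}$. The second application says:

(a′) If $h<0$, then almost surely $L_t\to+\infty$ or $L_t\to-\infty$, and the second limit has positive probability.

(b′) If $h\ge0$, then $\limsup L_t=+\infty$ almost surely.

Each cell of Table 1 combines one of (a), (b) with one of (a′), (b′). By Lemma 1, $\Gamma=\mathsf B$ selects the first row and $\Gamma=\mathsf W$ the second, while the first column applies exactly when $p>p^\Gamma$. The claims about the belief follow from $b_t=1/(1+e^{-L_t})$. Lastly, steps of size at most $J$ cannot jump over a closed interval of length $J$, so an oscillating path visits each such interval infinitely often. Q.E.D.

## Appendix C: Recurrent Intervals and Ties

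*Proof of Corollary 1.* Let $G$ be the interval in log-odds. By shrinking it around a reachable point, we may assume it is bounded.

On the circle $\mathbb R/u\mathbb Z$, let $\Sigma$ be the closure of the set of finite sums of values of $\xi_1$, including the empty sum. It is closed under addition. It is also closed under negation, because the positive multiples of any point of the circle come arbitrarily close to zero. Modulo $u$, the compact coset $L_0+\Sigma$ contains every $L_t$, and hence meets $G$. It is therefore covered by the open sets $G-\sigma$, where $\sigma$ ranges over the finite sums. By compactness, sums of at most $N$ terms suffice, for some $N$.

Take a closed interval $I$ of length $J$ lying strictly below $\min(-c,\inf G)-NJ$. Starting from $L_t\in I$, the process stays below both $-c$ and $G$ for $N$ periods, during which every task with $S^{\mathsf H}=+$ is verified. At most $N$ suitable outcomes therefore lead to a point below $G$ that is congruent to a point of $G$. A run of $\uparrow$ then lands in $G$. As $I$ and $G$ are bounded, the whole sequence has length at most some constant $n$.

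Fix a date $T$. Let $A_t$ be the event that $t\ge T$, $L_t\in I$, and $L_s\notin G$ for $T\le s\le t$. Let $E_t$ be the event that $L$ visits $G$ during $[t,t+n]$. Lemma 3 applies with $\delta=q_0^n$, where $q_0>0$ is the least probability of the eight outcomes. So almost surely only finitely many $A_t$ occur. By Theorem 1, $I$ is visited infinitely often, and hence $G$ is visited at or after $T$. Since $T$ is arbitrary, the claim follows. Q.E.D.

*Proof of Proposition 2.* The proof of Lemma 2 uses No Ties only to show that the DM acts after $(-,+)$ at high beliefs and after $(+,-)$ at low beliefs.

If $\pi^{\mathsf B}(-,+)=r$, then (1) and (3) give $\pi_b(-,+)<r$ for all $b<1$. At high beliefs, the DM thus acts only after $(+,+)$, and the mean step is $a$. If $\pi^{\mathsf W}(+,-)=r$, then $\pi_b(+,-)<r$ for all $b>0$, and the same holds at low beliefs. Proposition 1, applied to $L_t$ and $-L_t$, gives Table 1 with these drifts. Q.E.D.
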